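# How many coordinates a local embedding needs to align noisy sparse random graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A local embedding computes a node's coordinates from its rooted neighbourhood alone, so two graphs can be embedded separately and aligned by nearest-neighbour search. RoleWalk does this with 69 coordinates on undirected graphs and 178 on directed ones. We ask how few coordinates any local embedding can use, and answer the question up to powers of $\log\log n$ on correlated Erdős–Rényi graphs.

Let $\beta$ be the growth rate of rooted trees: about $2.956$ without edge directions and $5.647$ with them. Fix an edge correlation $s\in(\beta^{-1/2},1)$ and put $\gamma=\log\beta/\log(\beta s^2)>1$. For mean degree $\lambda\ge1$ and radius $R$ with $(4\lambda)^R\le n^{1/20}$, any fixed Euclidean top-1 accuracy above one half requires $\Omega((\log n/\log\log n)^\gamma)$ coordinates. So does any fixed positive share of correct mutual nearest neighbours. The bound is unconditional and allows discontinuous embeddings of unlimited precision. An explicit embedding attains the exponent $\gamma$, with accuracy tending to one, when $(\log n)^C\le\lambda\le n^{1/(C\log\log n)}$.

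## 1 Introduction

An employee appears in two anonymised email logs, each containing some spurious messages. One way to find her in both is to describe every account by a vector and pair the closest vectors. RoleWalk [5] is evaluated in this way, on the protocol of Digraphwave [4]. Its Enron accuracy falls from 0.487 to 0.125 when 10% of random edges are added. Other frequencies, longer walks or a trained encoder might do better. We study a limit that applies to all such changes.

The setting has three features. *Locality:* one map is applied to every rooted neighbourhood of both graphs [5, Proposition 1]. *Geometry:* candidates are compared by Euclidean distance. *Dimension:* the vectors are short. Counting bits says nothing about this combination, since one real coordinate can encode a whole neighbourhood.

The limit comes from the scarcity of features that survive noise. A sparse random neighbourhood has about $\beta^k$ orthogonal features built on $k$ edges, and each keeps a correlation $s^k$ between the two graphs. Together they give a squared signal-to-noise ratio of about $(\beta s^2)^k$. Singling out one node among $n$ calls for a ratio of order $\log n$, which suggests $\beta^k=(\log n)^\gamma$ coordinates. We prove that no nonlinear encoding improves this exponent.

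**Contributions.**

- **A lower bound** of order $(\log n/\log\log n)^\gamma$ on the dimension (Theorem 1). It applies to all local embeddings with $(4\lambda)^R\le n^{1/20}$, even if only a small fixed share of the nodes must be mutually matched.
- **An embedding with the same exponent**, for mean degrees in the range given above (Theorem 2). In that range, discarding edge directions strictly raises the optimal exponent (Corollary 3).
- **A spectral inequality for nearest neighbours** (Theorem 4). It gives the lower bound from polynomial decay of the eigenvalues of the noise operator, with no other property of the model.

## 2 Related work

**Structural embeddings.** GraphWave [8], Digraphwave [4] and RoleWalk [5] summarise diffusions or walks in a fixed number of coordinates. The negative results of [5] exhibit particular nodes that RoleWalk confuses. Ours concerns typical nodes and all local embeddings.

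**Random graph matching.** The closest work is that of Ganassali, Massoulié and Semerjian [9]. They diagonalise the noise operator of correlated undirected Galton–Watson trees and locate the threshold for one-sided detection, at large degree, at $\beta s^2=1$. Both our bounds rest on their diagonalisation. Mao, Wu, Xu and Yu [14] match graphs above this threshold using polynomially many tree counts per node. The idea of balancing $\beta^k$ against $s^{2k}$ comes from this line of work. Mao, Rudelson and Tikhomirov [13] use signatures of polylogarithmic length when the correlation is close to one. Cheng, Wang and Ying [6] obtain near-quadratic running time above the threshold with local tree tests.

**Dimension and nearest neighbours.** Independent Gaussian coordinates of constant correlation can be aligned in dimension $O(\log n)$ [7]. Dimension bounds for retrieval [3, 17] concern vectors chosen with knowledge of the correct answers, a setting in which one-to-one matching is trivial. Our proof uses the tensor-power argument behind Welch's bound [16], which is related to Alon's rank bound [2]. It also uses Latała's moment inequality [11], in the form of Adamczak and Wolff [1], and a greedy step modelled on orthogonal matching pursuit [15].

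**Positioning.** Earlier work determines when neighbourhoods carry enough information for alignment and how quickly it can be extracted. We determine how many Euclidean coordinates are needed to hold it. We know of no earlier superlogarithmic lower bound in this sparse model, and no earlier construction with exponent $\gamma$.

## 3 Method

**Noisy graphs.** The graphs $G,G'$ have the same $n$ nodes. Independently, each unordered pair is an edge of both with probability $s\lambda/n$, of $G$ alone with probability $(1-s)\lambda/n$, and of $G'$ alone with probability $(1-s)\lambda/n$. Each graph is thus a common graph with a share $p=(1-s)/s$ of random edges added. In the *directed model*, each pair also receives an independent uniform orientation, the same in both graphs.

**Local embeddings.** Let $B_R^G(u)$ be the subgraph induced by the nodes within undirected distance $R$ of $u$, rooted at $u$. A *local embedding* of radius $R\ge1$ and dimension $D$ is any map $\Phi$ from isomorphism classes of rooted graphs to $\mathbb R^D$. It may depend on $n,\lambda,s$. We write
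$$X_u=\Phi(B_R^G(u)),\qquad Y_u=\Phi(B_R^{G'}(u)),$$
and assume that
$$\lambda\ge1,\qquad (4\lambda)^R\le n^{1/20}.\tag{1}$$

**Accuracy.** Node $u$ is *matched* if $|X_u-Y_u|<|X_v-Y_u|$ for all $v\ne u$. It is *mutually matched* if, in addition, $|X_u-Y_u|<|X_u-Y_v|$ for all $v\neq u$. The *accuracy* and the *mutual accuracy* are the expected shares of such nodes. By symmetry, accuracy $\frac12+a$ implies mutual accuracy at least $2a$.

**Counting trees.** Edges of rooted trees carry one of $\kappa$ marks. In the undirected model $\kappa=1$. In the directed model $\kappa=2$, for edges pointing towards or away from the root. The number $N_k$ of unlabelled rooted marked trees with $k$ edges satisfies
$$N_k\sim c_\kappa\,\beta^k k^{-3/2},\tag{2}$$
where $\beta=2.9557\ldots$ for $\kappa=1$ (Otter's constant) and $\beta=5.6465\ldots$ for $\kappa=2$ [10]. Throughout, $s\in(\beta^{-1/2},1)$ is fixed and
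$$\gamma=\frac{\log\beta}{\log(\beta s^2)}.$$

## 4 Properties

All proofs are in Appendix A. Theorems 1 and 2 hold in both models.

**Theorem 1 (Dimension lower bound).** *For every $a>0$ there is $c=c(a,s)>0$ such that the following holds for all large $n$. Every local embedding that satisfies (1), and has mutual accuracy at least $a$ or accuracy at least $\frac12+a$, has dimension*
$$D\ge c\left(\frac{\log n}{\log\log n}\right)^{\gamma}.$$

Since $\gamma>1$, under (1) an embedding with $O(\log n)$ coordinates has vanishing mutual accuracy, however small the fixed noise level.

Unpruned RoleWalk with $L$ steps has radius at most $L+2$, including curvature and mixed probes. With frequency grid $\Theta$ it has $O(L|\Theta|+L^2)$ coordinates. The theorem applies to it for every grid and every scaling of its blocks, as long as (1) holds. It also applies to the output of any node-wise encoder trained on other graphs.

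**Theorem 2 (The exponent is attained).** *There is $C=C(s)$ such that, if $(\log n)^C\le\lambda\le n^{1/(C\log\log n)}$, some local embedding of radius $O(\log\log n)$ satisfies (1), has mutual accuracy $1-o(1)$, and has dimension*
$$D\le C(\log n)^\gamma(\log\log n)^{3(\gamma-1)/2}.$$

The embedding needs no training. It evaluates orthogonal tree polynomials on the branch behind each neighbour, discards unusually large values, sums over the neighbours and normalises.

**Corollary 3 (The value of directions).** *In the directed model, fix $s\in(0.582,1)$ and a target accuracy in $(\frac12,1)$, and let $\lambda$ be in the range of Theorem 2 for both models. Among local embeddings satisfying (1), the least dimension reaching the target is $(\log n)^{\gamma+o(1)}$, with $\beta=5.6465\ldots$. Among those that ignore directions, it is given by the same formula with $\beta=2.9557\ldots$.*

| Share $p$ of added edges | 0.01 | 0.1 | 0.25 | 0.5 |
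|---|---|---|---|---|
| Directions ignored | 1.02 | 1.21 | 1.70 | 3.97 |
| Directions used | 1.01 | 1.12 | 1.35 | 1.88 |

*Table 1: The exponent $\gamma$ at $s=1/(1+p)$.*

## 5 Beyond random graphs

Let $(T,T')$ be an exchangeable pair with values in a countable set. We say that it has *spectrum* $1\ge\sigma_1\ge\sigma_2\ge\dots\ge0$ if $L^2(T)$ has an orthonormal basis $(f_i)$ with
$$\mathbb E f_i(T)f_j(T')=\sigma_i\delta_{ij}.$$

For any map $\Phi$ into $\mathbb R^D$, put $X=\Phi(T)$ and $Y=\Phi(T')$, and let $\mu$ be their common law. For $m\ge2$, define
$$r(x)=\min\{t\ge0:\ \mu\{y:|y-x|\le t\}\ge1/m\},$$
$$\mathcal E=\big\{|X-Y|<\min(r(X),r(Y))\big\}.$$
On $\mathcal E$, each of $X,Y$ is among the closest $1/m$ of the population to the other.

**Theorem 4 (Spectrum and dimension).** *Let $\gamma>1$ be arbitrary and suppose that $\sigma_i^2\le A\,i^{1/\gamma-1}$ for all $i$. If $\Pr(\mathcal E)\ge a>0$, then*
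$$\log m\le C(a,A,\gamma)\,D^{1/\gamma}\log(2D).$$

Bounding the mean of $\langle X,Y\rangle$ is not enough, because failed pairs can cancel the contribution of successful ones. We bound its square instead, which requires fourth moments of inner products of independent points. These can be large for an arbitrary $\Phi$. The main step splits a normalised embedding into a bounded part with small covariance and a part whose fourth moments are controlled by a packing argument.

## 6 Limitations

- **Low one-sided accuracy.** Below the dimension threshold, we show that mutual accuracy vanishes and that accuracy is at most $\frac12+o(1)$. We do not show that accuracy itself vanishes.
- **Small degrees.** The lower bound holds for bounded mean degree, but the construction needs polylogarithmic degree. A power of $\log\log n$ separates the two bounds.
- **Scope.** The results are asymptotic and do not bound the Enron scores. They do not cover embeddings that read the whole graph, or other matching rules.

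## 7 Conclusion

On sparse random graphs with constant noise, local coordinates keep their meaning as the graph grows, but their number must grow for nearest-neighbour alignment to stay accurate. In the degree range of Theorem 2, the required number is $(\log n)^{\gamma+o(1)}$. The exponent depends only on the noise level and on whether directions are read.

## A Proofs

Tensor norms are Frobenius norms unless indicated otherwise.

### A.1 The spectral inequality

We work in the setting of Theorem 4. Constants depend only on $a,A,\gamma$, and $\tilde T$ is an independent copy of $T$.

**Lemma 5 (Kernels).** *Let $\psi$ be a bounded map into a Hilbert space, and put $\Delta^2=\mathbb E\langle\psi(T),\psi(\tilde T)\rangle^2$.*

*(a) For every $j$, $\ \mathbb E\langle\psi(T),\psi(T')\rangle\le\sigma_j\,\mathbb E\|\psi(T)\|^2+\sqrt j\,\Delta$.*

*(b) If the space has dimension $N$, then $\mathbb E\langle\psi(T),\psi(T')\rangle\le CN^{1/(2\gamma)}\Delta$.*

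*(c) The bilinear form $\mathbb E\langle\psi_1(T),\psi_2(T')\rangle$ is positive semidefinite.*

*Proof.* Put $\hat\psi_i=\mathbb E[\psi(T)f_i(T)]$ and $\Gamma_{ij}=\langle\hat\psi_i,\hat\psi_j\rangle$. By Parseval's identity, $\operatorname{tr}\Gamma=\mathbb E\|\psi\|^2$, $\|\Gamma\|=\Delta$ and
$$\mathbb E\langle\psi(T),\psi(T')\rangle=\sum_i\sigma_i\Gamma_{ii}.$$
This gives (c). Splitting the sum at $j$ and applying Cauchy–Schwarz gives (a).

For (b), let $\Pi$ be the projection onto the range of $\Gamma$. The sum is at most $\|\Pi\operatorname{diag}(\sigma)\|\,\Delta$. Since $0\le\Pi_{ii}\le1$ and $\operatorname{tr}\Pi\le N$,
$$\|\Pi\operatorname{diag}(\sigma)\|^2=\sum_i\sigma_i^2\Pi_{ii}\le\sum_{i\le N}\sigma_i^2\le CN^{1/\gamma}.\qquad\square$$

**Proof of Theorem 4.** The function $r$ is 1-Lipschitz, and the open ball of radius $r(x)$ about $x$ has mass at most $1/m$. Functions on $\mathbb R^D$ are evaluated at $X$ when no argument is shown.

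**Step 1: reduction to one scale.** Let $J(x)=\{i\in\mathbb Z:2^i\le r(x)<2^{i+2}\}$ and
$$K(x,y)=\sum_{i\in J(x)\cap J(y)}\exp(-|x-y|^2/4^i).$$
This kernel is a sum of Gaussian kernels restricted to subsets, so it is positive semidefinite. It takes values in $[0,2]$. On $\mathcal E$, the Lipschitz property shows that $r(X)$ and $r(Y)$ differ by a factor less than 2. The term $i=\lfloor\log_2\min(r(X),r(Y))\rfloor$ then gives $K(X,Y)\ge e^{-4}$.

Let $S=\{x:\int K(x,z)^2\,d\mu(z)\le\eta\}$. Apply Lemma 5(a) to the feature map of $K$ multiplied by $\mathbf 1_S$:
$$e^{-4}\Pr(\mathcal E;\ X,Y\in S)\le2\sigma_j+\sqrt{j\eta}.$$
Choose constants $j$ and then $\eta$ so that this probability is at most $a/2$. By exchangeability, $\Pr(\mathcal E;\ X\notin S)\ge a/4$. Averaging over $z$ gives a point $z$ with $\mathbb E[\mathbf 1_{\mathcal E}K(X,z)^2]\ge a\eta/4$. Hence
$$\Pr\big(\mathcal E;\ K(X,z)^2\ge a\eta/8\big)\ge a\eta/32.$$

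On this event, $r(X)$ and $r(Y)$ are within a factor 8 of $r(z)$. Both $X$ and $Y$ are within $Cr(z)$ of $z$, because $K(x,z)\le2\exp(-|x-z|^2/r(z)^2)$. After translating and rescaling $\Phi$, there is therefore a constant $c_0\in(0,1)$ such that
$$\Pr(\mathcal E;\ X,Y\in\Omega)\ge c_0,\qquad\Omega=\{x:|x|\le1,\ c_0\le r(x)\le1\}.\tag{3}$$

Put $q=\lceil C_2D^{1/\gamma}\rceil$, where $C_2$ is chosen at the end. No other constant depends on $C_2$. Put $\zeta=c_0^2/(100\sqrt D)$ and $\delta=m^{-1/4}$. It suffices to derive a contradiction from
$$\log m\ge C_1q\log(2qD).$$
For $C_1$ large enough, this assumption implies
$$(5/\zeta)^{2q+2}\le m^{1/8},\quad(1+q^3/\zeta^2)^q\le m^{1/8},\quad m^{-1/2}\le\zeta^{4q+1},\quad\delta\le\zeta/q.\tag{4}$$

**Step 2: a packing estimate.** For a linear subspace $W$, let $b_W(x)$ be the projection of $x$ onto $W^\perp$, and put
$$\theta_W(x)=|b_W(x)|^2-r(x)^2/2.$$

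*Claim. Assign to each $x\in\Omega$ a subspace $W(x)$ of dimension at most $2q$, using at most $m^{1/8}$ subspaces in all. Write $b(x)=b_{W(x)}(x)$ and $\theta(x)=\theta_{W(x)}(x)$. There is $\Omega'\subseteq\Omega$ with $\mu(\Omega\setminus\Omega')\le\delta$ such that:*

1. *$\theta\ge\zeta$ on $\Omega'$;*
2. *$\|\mathbb E(\omega b)^{\otimes4q}\|\le100^q$ for every weight $\omega$ that vanishes off $\Omega'$ and satisfies $0\le\omega\le\theta^{-1/2}$ on $\Omega'$.*

Partition $\Omega$ into cells on which $W$ is constant, $x-b(x)$ ranges over a set of diameter at most $\sqrt\zeta$, and each of $|b|^2$ and $r^2$ varies by at most $\zeta$. By the volume bound for coverings, $m^{1/8}(5/\zeta)^{2q+2}\le m^{1/4}$ cells suffice. Let $\Omega'$ be the union of the cells of mass at least $m^{-1/2}$. The others have total mass at most $\delta$.

Fix a cell of $\Omega'$ and let $\theta_*$ be the infimum of $\theta$ on it. Draw $x,x'$ independently from $\mu$ conditioned on the cell, and put $t=\langle b(x),b(x')\rangle$. Except with probability $m^{-1/2}$, we have $|x-x'|\ge r(x)$. In that case
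$$|b(x)-b(x')|^2\ge r(x)^2-\zeta,\qquad\text{so}\qquad t\le\theta(x)+\zeta\le\theta_*+3\zeta.\tag{5}$$

The integer $\ell=4q+1$ is odd, and $\mathbb Et^\ell=\|\mathbb E\,b(x)^{\otimes\ell}\|^2\ge0$. Since $|t|\le1$, it follows that
$$\mathbb E|t|^\ell\le2\,\mathbb Et_+^\ell\le2(\theta_*+3\zeta)_+^\ell+2\zeta^\ell.$$
Thus $\|t\|_{L^\ell}\le10\max(\theta_*,\zeta)$.

Some pair satisfies (5), so some point of the cell has $|b|^2\ge(c_0^2-\zeta)/4$. Every point of the cell then has $|b|^2\ge c_0^2/5$. Comparing the Frobenius norm with the trace,
$$\|t\|_{L^2}=\|\mathbb E\,b(x)^{\otimes2}\|\ge\frac{c_0^2}{5\sqrt D}=20\zeta.$$
The two estimates force $\theta_*\ge2\zeta$, which proves part 1, and $\|t\|_{L^{4q}}\le10\theta_*$. Consequently
$$\big\|\mathbb E\,(\omega(x)b(x))^{\otimes4q}\big\|^2=\mathbb E\big(\omega(x)\omega(x')t\big)^{4q}\le10^{4q}.$$
The triangle inequality over the cells proves part 2.

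**Step 3: making the covariance small.** For a subspace $V$ of dimension at most $q$, let
$$\Omega_V=\{x\in\Omega:\theta_V(x)\ge\zeta\}.$$
Put $\xi_V=b_V/\sqrt{\theta_V}$ on $\Omega_V$, and $\xi_V=0$ elsewhere. Then $|\xi_V|^2\le1/\zeta$. The claim, with the constant assignment $V$, gives $\mu(\Omega\setminus\Omega_V)\le\delta$. Consider the potential
$$\Psi(V)=\mathbb E[\mathbf 1_\Omega\log\max(\theta_V,\zeta)]\in[\log\zeta,0].$$

Suppose that $\dim V<q$ and $\mathbb E\xi_V^{\otimes2}\ne0$. Let $v\in V^\perp$ be a top unit eigenvector of this matrix, and put $V'=V+\mathbb Rv$. Everywhere $\theta_{V'}\le\theta_V$, and on $\Omega_{V'}$ we have $\theta_{V'}=\theta_V(1-\langle\xi_V,v\rangle^2)$. Therefore
$$\Psi(V)-\Psi(V')\ge\mathbb E[\mathbf 1_{\Omega_{V'}}\langle\xi_V,v\rangle^2]\ge\|\mathbb E\xi_V^{\otimes2}\|_{\rm op}-\delta/\zeta.$$
Start from $V=0$ and repeat at most $q$ times. Since the potential has range $\log(1/\zeta)$, one of these subspaces satisfies
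$$\|\mathbb E\xi_V^{\otimes2}\|_{\rm op}\le C\log(2D)/q.\tag{6}$$
Fix it and write $\xi=\xi_V$.

On $\mathcal E$ we have $|b_V(X)-b_V(Y)|^2<(r(X)^2+r(Y)^2)/2$. Equivalently, $2\langle b_V(X),b_V(Y)\rangle>\theta_V(X)+\theta_V(Y)$. By the arithmetic–geometric mean inequality,
$$\langle\xi(X),\xi(Y)\rangle>1\quad\text{on }\mathcal E\cap\{X,Y\in\Omega_V\}.\tag{7}$$

**Step 4: removing peaks.** Start with $W(x)=V$ for all $x\in\Omega$. Call a point of $\Omega_V$ *active* if it has been updated fewer than $q$ times. Put $w(x)=b_{W(x)}(x)/\sqrt{\theta_V(x)}$ at active points, and $w=0$ elsewhere.

While some unit vector $v$ has $\mathbb E\langle w,v\rangle^4>2/q^2$, choose one and perform a round. In that round, every $x$ with $\langle w(x),v\rangle^2>1/q$ is updated by replacing $W(x)$ with $W(x)+\mathbb Rv$.

Since $|w|^4\le\zeta^{-2}$, each round updates a set of mass at least $\zeta^2/q^2$. No point is updated more than $q$ times, so there are at most $q^3/\zeta^2$ rounds. The final assignment thus uses at most $(1+q^3/\zeta^2)^q$ subspaces, each of dimension at most $2q$. By (4) the claim applies. Let $\Omega'$ be the set it provides.

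An update lowers $\theta_{W(x)}(x)$ by at least $\langle b_{W(x)}(x),v\rangle^2>\theta_V(x)/q$. After $q$ updates it would be negative. On $\Omega'$ we have $\zeta\le\theta_{W(x)}(x)\le\theta_V(x)$, so all points of $\Omega'$ lie in $\Omega_V$ and are active.

Now set $w=0$ off $\Omega'$, and put $\pi=\mathbf 1_{\Omega'}\xi-w$. The stopping rule and part 2 of the claim give
$$\sup_{|v|=1}\mathbb E\langle w,v\rangle^4\le2/q^2,\qquad\|\mathbb Ew^{\otimes4q}\|\le100^q.\tag{8}$$
By Pythagoras, $|\pi(x)|^2=1-\theta_{W(x)}(x)/\theta_V(x)$ on $\Omega'$. Together with (6) and (8), this gives
$$|\pi|\le1,\qquad\|\mathbb E\pi^{\otimes2}\|_{\rm op}\le C\log(2D)/q.\tag{9}$$

**Step 5: the fourth moment of $w$.** Let $Q=\mathbb Ew^{\otimes4}$ and $F=\|Q\|$. We show that $F\le C/q$.

The quartic $P(x)=\langle Q,x^{\otimes4}\rangle$ is nonnegative on $\mathbb R^D$. Let $Q_q$ be the symmetric coefficient tensor of $P^q$. By Jensen's inequality and (8),
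$$F^{2q}=(\mathbb EP(w))^q\le\mathbb EP(w)^q=\langle Q_q,\mathbb Ew^{\otimes4q}\rangle\le100^q\|Q_q\|.$$
Extend $P$ as a polynomial to $\mathbb C^D$, and let $z$ be a standard complex Gaussian vector. The monomials $z^\nu$ are orthogonal, with squared norms $\nu!$, so $\mathbb E|P(z)|^{2q}=(4q)!\,\|Q_q\|^2$. As $(4q)!\ge q^{4q}$,
$$F^2\le100\,q^{-2}\|P(z)\|_{L^{2q}}.\tag{10}$$

We use Theorem 1.3 of the arXiv version of [1]. For a real polynomial $f$ of degree 4 in a standard Gaussian vector, and any $\ell\ge2$, it states that
$$\|f-\mathbb Ef\|_{L^\ell}\le C\sum_{j=1}^4\ \sum_{\mathcal J}\ell^{|\mathcal J|/2}\,\|\mathbb E\nabla^jf\|_{\mathcal J}.$$
Here $C$ is absolute and $\mathcal J$ ranges over the partitions of $\{1,\dots,j\}$. The norm $\|\cdot\|_{\mathcal J}$ is the supremum of the inner product with a product of unit tensors, one on each block.

Apply this to the real and imaginary parts of $P(z)$. Their derivatives of orders 0 to 3 have mean zero, since they are real or imaginary parts of homogeneous holomorphic polynomials of positive degree. Their fourth derivatives consist of 16 blocks, each a bounded multiple of $Q$. It remains to bound $\|Q\|_{\mathcal J}$.

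- With one or two blocks, $\|Q\|_{\mathcal J}\le F$.
- With four blocks, Hölder's inequality and (8) give $\|Q\|_{\mathcal J}\le2/q^2$.
- With three blocks, take unit vectors $v,v'$ and a matrix $U$ of norm one. Since $\mathbb E(w^\top Uw)^2=\langle Q,U\otimes U\rangle\le F$, Cauchy–Schwarz gives $\mathbb E[(w^\top Uw)\langle w,v\rangle\langle w,v'\rangle]\le\sqrt{2F}/q$.

Hence $\|P(z)\|_{L^{2q}}\le C(qF+\sqrt{qF}+1)$. By (10), $(qF)^2\le C(qF+1)$, so $F\le C/q$.

**Step 6: the contradiction.** For a bounded vector-valued function $g$, put
$$\Lambda(g)=\mathbb E\langle g(X),g(Y)\rangle^2=\mathbb E\langle g(X)^{\otimes2},g(Y)^{\otimes2}\rangle.$$
Lemma 5(c) gives $\mathbb E\langle\pi(X),w(Y)\rangle^2\le\sqrt{\Lambda(\pi)\Lambda(w)}$. Using (3) and (7), and expanding the inner product into four terms,
$$c_0/2\le c_0-2\delta\le\Lambda(\pi+w)\le8\Lambda(\pi)+8\Lambda(w).\tag{11}$$

Apply Lemma 5(b) to $w^{\otimes2}$, for which $N=D^2$ and $\Delta=F$. This gives
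$$\Lambda(w)\le CD^{1/\gamma}/q.$$
For $\pi^{\otimes2}$, the bound $|\pi|\le1$ implies $\Delta^2\le\|\mathbb E\pi^{\otimes2}\|_{\rm op}$. Lemma 5(a) and (9) then give
$$\Lambda(\pi)\le\sigma_j+C\sqrt{j\log(2D)/q}.$$
Recall that $q\ge C_2D^{1/\gamma}$ and $\log(2D)\le CD^{1/\gamma}$. Choosing first $j$ and then $C_2$ large contradicts (11). $\square$

### A.2 From graphs to trees

The *union tree* is a Galton–Watson tree with offspring law $\mathrm{Poisson}((2-s)\lambda)$. Independently, each edge has a uniform mark, and belongs to both graphs, to $G$ alone or to $G'$ alone in the proportions $s:1-s:1-s$. Let $T$ and $T'$ be the components of the root in the two graphs, cut at depth $R$. They take values in the set $\mathcal T_R$ of finite unlabelled rooted marked trees of depth at most $R$. We write $|\alpha|$ for the number of edges of a tree $\alpha$.

**Lemma 6 (Standard coupling).** *Suppose that $\lambda,\rho\ge1$ and $\ell(4\lambda)^\rho\le n^{1/5}$. With probability $1-o(1)$, the balls of radius $\rho$ around $\ell$ given nodes of $G\cup G'$ can be coupled to equal $\ell$ independent union trees cut at depth $\rho$.*

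*Proof.* The trees have expected total size at most $n^{1/5}$, so with probability $1-o(1)$ they have at most $n^{1/4}$ nodes. Explore the balls breadth first, up to this size. At each step, the number of new neighbours is binomial with $n-O(n^{1/4})$ trials. Its law is within total variation $O(\lambda n^{-3/4})$ of the Poisson law. The expected number of extra edges among the discovered nodes is $O(\lambda n^{-1/2})$. These errors add up to $O(\lambda n^{-1/2})=o(1)$. $\square$

For $\kappa=1$, the first part of the next lemma is [9, Theorem 4]. We give a proof that covers directions and also bounds fourth moments.

**Lemma 7 (Tree spectrum).** *$L^2(T)$ has an orthonormal basis $(f_\alpha)_{\alpha\in\mathcal T_R}$, in which the one-node tree indexes the constant 1, such that*
$$\mathbb Ef_\alpha(T)f_{\alpha'}(T')=s^{|\alpha|}\delta_{\alpha\alpha'}.$$
*If $k\ge1$, $|\alpha|\le k$ and $\lambda\ge10^{8k}$, then $\mathbb Ef_\alpha(T)^4\le2\cdot16^k$.*

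*Proof.* We use induction on $R$; the case $R=0$ is trivial. A *branch* is a marked edge at the root together with the subtree below it. The branches of $T$ and $T'$ come from one Poisson process. It contains correlated pairs $(B,B')$ at total rate $s\lambda$, and branches private to each tree at total rate $(1-s)\lambda$ each.

Multiply the basis for depth $R-1$ by the functions of the mark: the constant 1 and, if $\kappa=2$, the sign $\pm1$. This gives an orthonormal basis $(g_\tau)$ for functions of one branch, indexed by branches $\tau$, with
$$s\,\mathbb Eg_\tau(B)g_{\tau'}(B')=s^{|\tau|}\delta_{\tau\tau'}.$$
If $\alpha$ has branches $\tau_1,\dots,\tau_j$, with multiplicities $n_\tau$, define
$$f_\alpha=\Big(\lambda^j\prod_\tau n_\tau!\Big)^{-1/2}I_j(g_{\tau_1}\otimes\dots\otimes g_{\tau_j}),$$
where $I_j$ is the multiple Wiener–Itô integral over the branches of the tree. By the chaos expansion [12, Chapter 18], these functions form an orthonormal basis.

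Both $f_\alpha(T)$ and $f_{\alpha'}(T')$ are multiple integrals over the common process. By the isometry [12, Chapter 12], integrals of different orders are orthogonal. For equal orders, the expected product of the integrals is the permanent of the matrix $(\lambda s^{|\tau_i|}\delta_{\tau_i\tau'_l})_{i,l}$. This proves the first assertion.

For the second, put $H=2\cdot16^k$. The diagram formula [12, Chapter 12] expresses $\mathbb EI_j^4$ as a sum over partitions of a $4\times j$ array whose rows are $(g_{\tau_1},\dots,g_{\tau_j})$. Each block has at least two entries and at most one from each row. A block contributes the factor $\lambda\,\mathbb E\prod g_\tau(B)$, with the product taken over its entries.

Distribute the normalisation by giving every entry a factor $\lambda^{-1/2}$. A pair then contributes $\delta_{\tau\tau'}$. By Hölder's inequality and induction, a larger block contributes at most $H\lambda^{-1/2}$ in absolute value. There are at most $j^4+4j^3\le5k^4$ possible larger blocks. Once these are chosen, the number of pairings with nonzero contribution is at most
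$$\prod_\tau(4n_\tau-1)!!\le16^j\prod_\tau(n_\tau!)^2.$$
Since $5k^4H\lambda^{-1/2}\le\frac12$, we conclude that
$$\mathbb Ef_\alpha^4\le16^k\sum_{i\ge0}(5k^4H\lambda^{-1/2})^i\le H.\qquad\square$$

**Proof of Theorem 1.** Under either hypothesis, node 1 is mutually matched with probability at least $a$. Put $m=n^{1/20}$ and $\ell=\lceil m^2\rceil+1$. By (1) and Lemma 6, up to an error $o(1)$ we may treat the pairs $(X_v,Y_v)$, $v\le\ell$, as independent copies of $(\Phi(T),\Phi(T'))$.

If $|X_1-Y_1|\ge r(Y_1)$, each other $X_v$ is at least as close to $Y_1$ with conditional probability at least $1/m$. Node 1 is then matched with probability at most $e^{-m}$. The same argument applies with the graphs exchanged. Hence $\Pr(\mathcal E)\ge a/2$ for large $n$.

Order the spectrum from Lemma 7. If $\sigma_i=s^k$, then $i\le\sum_{j\le k}N_j\le C\beta^k$ by (2). Since $s^2=\beta^{1/\gamma-1}$, we get $\sigma_i^2\le A\,i^{1/\gamma-1}$, with $A$ independent of $\lambda$ and $R$. Theorem 4 now gives
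$$\log n\le CD^{1/\gamma}\log(2D).$$
Either $D\ge(\log n)^\gamma$, or $\log(2D)=O(\log\log n)$. The bound follows in both cases. $\square$

### A.3 The construction

**Proof of Theorem 2.** For $k\ge1$, put $d=N_k$ and $h=s^{k+1}d/256$. Take the least $k$ with $h^2\ge24d\log n$. By (2), $(\beta s^2)^k=\Theta(k^{3/2}\log n)$. Therefore
$$k=\Theta(\log\log n),\qquad d=\Theta\big((\log n)^\gamma(\log\log n)^{3(\gamma-1)/2}\big).$$
Let $R=k+1$. For $C$ large enough, the assumptions on $\lambda$ give both (1) and $\lambda\ge10^{8k}$. Counting marked plane trees gives $d\le8^k$.

**Features.** On $\mathcal T_k$, let $\mathbf f=(f_\alpha)_{|\alpha|=k}\in\mathbb R^d$. Put $M^2=4\cdot16^kd$ and
$$\varphi=\mathbf f\,\mathbf 1_{|\mathbf f|\le M}-\mathbb E[\mathbf f\,\mathbf 1_{|\mathbf f|\le M}].$$
Then $\mathbb E\varphi=0$, $|\varphi|\le2M$ and $\mathbb E\varphi\varphi^\top\preceq I$. Lemma 7 gives $\mathbb E|\mathbf f|^4\le2\cdot16^kd^2$, so
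$$\sum_{|\alpha|=k}\mathbb E\varphi_\alpha f_\alpha\ge d-\mathbb E|\mathbf f|^4/M^2\ge d/2.$$
Hence $\sum_{|\alpha|=k}(\mathbb E\varphi_\alpha f_\alpha)^2\ge d/4$. Expanding $\varphi$ in the basis, for a correlated pair of depth $k$ we obtain
$$\mathbb E|\varphi|^2\ge d/4,\qquad\mathbb E\langle\varphi(T),\varphi(T')\rangle\ge s^kd/4.$$

**Embedding.** For $t\in\mathcal T_R$, let
$$Z(t)=\lambda^{-1/2}\sum_c\varphi(t_c),$$
where $c$ ranges over the children of the root and $t_c$ is the subtree at $c$. The bounds on $\lambda$ and $d$ give
$$(2M)^4\le\lambda,\qquad2M/\sqrt\lambda\le(3d)^{-1/2}.\tag{12}$$
Call a ball *good* if it is a tree with at most $n^{1/4}$ nodes and $d/8\le|Z|^2\le2d$. Define $\Phi=Z/|Z|$ on good balls. Send every other ball to a fixed point of norm 4.

**The true pair.** Let $Z=Z(T)$ and $Z'=Z(T')$, for a correlated pair of depth $R$. These are centred Poisson sums, with
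$$\mathbb E\langle Z,Z'\rangle\ge s^{k+1}d/4=64h,\qquad d/4\le\mathbb E|Z|^2\le d.$$
Expand the variance of $\langle Z,Z'\rangle$, or of $|Z|^2$, in cumulants. Two terms are traces of products of covariance or cross-covariance matrices. These matrices have operator norm at most 1, so each trace is at most $d$. The fourth cumulants sum to at most $(2M)^4/\lambda\le1$. Both variances are thus at most $2d+1$.

Fix a node $u$. By Chebyshev's inequality and Lemma 6, with probability $1-o(1)$ its two balls are good and $\langle Z,Z'\rangle>32h$. In that case
$$\langle X_u,Y_u\rangle>16h/d.\tag{13}$$

**Competitors.** Write $Z_v=Z(B_R^G(v))$ and $Z'_u=Z(B_R^{G'}(u))$. Call $v\ne u$ a *rival* if both these balls are good and $\langle Z_v,Z'_u\rangle\ge2h$.

Suppose that the balls of $u$ are good and (13) holds. A non-rival $v\neq u$ with a good ball has $\langle X_v,Y_u\rangle<16h/d$. A node whose ball is not good is at distance at least 3 from $Y_u$. So $u$ is matched unless it has a rival.

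Fix $y$ with $|y|^2\le3d$. The centred Poisson sum $\langle Z(T),y\rangle$ has variance at most $3d$, and by (12) its jumps are at most 1 in absolute value. Hence $\mathbb Ee^{\vartheta\langle Z(T),y\rangle}\le e^{3d\vartheta^2}$ for $0\le\vartheta\le1$. Taking $\vartheta=h/(6d)$ gives
$$\Pr(\langle Z(T),y\rangle\ge h)\le e^{-h^2/(12d)}\le n^{-2}.\tag{14}$$

*Rivals with disjoint balls.* Let $i(t)$ be the number of nodes of $t$ at depth less than $R$. Then
$$\Pr(T=t)=(\lambda/\kappa)^{|t|}e^{-\lambda i(t)}/|\mathrm{Aut}\,t|.$$
Take trees $t,t'$ with at most $n^{1/4}$ nodes each. They can be placed disjointly, with roots $v$ and $u$, in at most $n^{|t|+|t'|}/(|\mathrm{Aut}\,t|\,|\mathrm{Aut}\,t'|)$ ways.

For a given placement, the prescribed edges are present with probability $(\lambda/(\kappa n))^{|t|+|t'|}$. In addition, each node at depth less than $R$ must have no edge, in its own graph, to a node outside both trees. These conditions concern distinct pairs, and they all hold with probability at most
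$$\exp\big(-\lambda(i(t)+i(t'))(1-2n^{-3/4})\big).$$
Since $\lambda n^{-1/2}\to0$, the probability that $B_R^G(v)$ and $B_R^{G'}(u)$ are disjoint copies of $t$ and $t'$ is at most $(1+o(1))\Pr(T=t)\Pr(T=t')$, uniformly. By (14), the expected number of such rivals is $O(1/n)$.

*Rivals with intersecting balls.* These lie within distance $2R$ of $u$ in $G\cup G'$. By Lemma 6 with $\rho=3R$, it suffices to rule them out in the union tree rooted at $u$.

Apply the Mecke formula [12, Chapter 4] along the path from $u$ to a node $v$ at depth $j$, where $1\le j\le2R$. The expected number of rivals at that depth is $((2-s)\lambda)^j$ times the probability that $v$ is a rival in the following tree: a path of length $j$ from $u$ to $v$, with an independent union tree attached at each of its nodes.

In this tree, delete from each of $Z_v$ and $Z'_u$ the summand coming from the neighbour on the path, if there is one. The remaining sums $Z^\circ_v$ and $Z^\circ_u$ depend only on the trees attached at $v$ and at $u$, respectively. They are therefore independent copies of $Z(T)$.

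If $v$ is a rival, (12) gives $|Z_u^\circ|^2\le3d$ and $\langle Z_v^\circ,Z_u^\circ\rangle\ge2h-2\ge h$ for large $n$. By (14), this has probability at most $n^{-2}$. The expected number of these rivals is at most $(4\lambda)^{2R}n^{-2}=o(1)$.

Thus the accuracy is $1-o(1)$, and by symmetry so is the mutual accuracy. $\square$

**Proof of Corollary 3.** An embedding that ignores directions is a local embedding of the underlying undirected graphs, which follow the undirected model. Since $0.582>\beta^{-1/2}$ for both values of $\beta$, Theorems 1 and 2 apply in each model. $\square$
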